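# Simultaneous local edge-connectivity augmentation with edges and small hyperedges

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernáth and Király showed that two local edge-connectivity augmentation problems with the same maximum deficiency can be solved by a single hypergraph whose total size equals the natural lower bound τ. Their hyperedges may be large. We ask what can be achieved with ordinary edges when the networks to be augmented are connected graphs.

We prove a simultaneous version of Mader's splitting-off theorem. Suppose that two graphs have the same edges at a node s, none of them a cut edge, and that deleting s lowers no local edge-connectivity by more than k. If s has degree at least 3k+3, then some pair of its edges can be split off in both graphs while preserving all local edge-connectivities between the other nodes.

For two connected graphs with arbitrary local requirements and deficiencies at most k, our method gives a common augmentation with at most (τ+k)/2+1 edges. Hence 3τ/4+1 edges always suffice, and ⌈2τ/3⌉ suffice if the maximum deficiencies are equal. With hyperedges, total size 5τ/4 suffices even if they are unequal. The constants 3/4, 2/3 and 5/4 are best possible. Minimizing the number of edges is NP-hard, even for connected graphs with equal maximum deficiencies.

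## 1 Introduction

This paper asks how far the hyperedges in the simultaneous covering theorem of Bernáth and Király [2] can be replaced by edges. We begin with the definitions.

Hypergraphs and graphs may have repeated hyperedges, and an *edge* is a hyperedge of size two. The *total size* of a hypergraph is the sum of its hyperedge sizes. A hyperedge *enters* $X\subseteq V$ if it meets both $X$ and $V-X$. For a hypergraph $G$ on $V$, let $d_G(X)$ count the hyperedges entering $X$, and let $g(X)$ count the edges among them. We write $\lambda_G(u,v)$ for the local edge-connectivity of $u$ and $v$. A hypergraph $H$ *covers* a set function $p$ if $d_H\ge p$. It *weakly covers* $p$ if every set $X$ meets at least $p(X)$ of its hyperedges.

A *requirement* $r$ assigns a nonnegative integer to each unordered pair of nodes. Put $R(X)=\max\{r(u,v):u\in X,\ v\notin X\}$, with $R(\emptyset)=R(V)=0$. This function is *skew-supermodular* [4], that is, any two sets satisfy at least one of

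$$R(X)+R(Y)\le R(X\cap Y)+R(X\cup Y),\tag{1}$$
$$R(X)+R(Y)\le R(X-Y)+R(Y-X).\tag{2}$$

The function $p=R-d_G$ is also skew-supermodular, and it is *symmetric*: $p(X)=p(V-X)$. Its maximum is the *deficiency* of $(G,r)$. We say that $H$ *augments* $(G,r)$ if $\lambda_{G+H}\ge r$, or equivalently, if $H$ covers $p$.

Call $(G,r)$ *proper* if every set $\emptyset\ne X\subsetneq V$ has $g(X)\ge1$ or $p(X)\ge 2$. A connected graph is proper with any requirement, and any graph is proper with a requirement $r\ge2$.

Given $(G_1,r_1)$ and $(G_2,r_2)$ on the same node set, let $k_1,k_2$ be their deficiencies. Put $k=\max\{k_1,k_2\}$ and

$$\tau=\min\{m(V):\ m\in\mathbb Z_+^V,\ m(X)\ge\max\{p_1(X),p_2(X)\}\text{ for all }X\subseteq V\}.$$

By symmetry, $k\le\tau/2$. A common augmenting hypergraph has total size at least $\tau$, so a common augmenting graph has at least $\tau/2$ edges.

For one connected graph, $\lceil\tau/2\rceil$ edges suffice. Frank [4] derived this from Mader's splitting-off theorem [9]. For two graphs with *uniform* requirements of at least two, Jordán [7] proved that a common splitting exists at a node of even degree at least six, and he solved the augmentation problem to within one edge. For local requirements, Lau and Yung [8] bounded the number of inadmissible partners of an edge in terms of the largest requirement. This gives a common splitting once the degree exceeds a constant multiple of that requirement. Our bounds depend only on the deficiency, which can be far smaller.

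Bernáth and Király [2] proved that total size $\tau$ is attainable when $k_1=k_2$; a strongly polynomial version appears in [1]. They also proved that the hyperedge problem is NP-complete without this equality. Their reduction uses disconnected hypergraphs.

Section 2 contains the splitting-off results. The main one, Theorem 2.8, says that a pair or a suitable triple can be split off simultaneously unless the degree is small compared with the deficiencies.

In Section 3 we deduce the simultaneous version of Mader's theorem and the following bounds for two proper inputs:

- $(\tau+k)/2+1\le 3\tau/4+1$ edges suffice;
- $\lceil2\tau/3\rceil$ edges suffice if $k_1=k_2$;
- hyperedges of total size $\tau+k/2\le5\tau/4$ suffice.

For connected graphs we also show that hyperedges with more than five nodes are never needed. Subsection 3.3 shows that the constants are best possible, and Subsection 3.4 proves NP-completeness.

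The edge bounds need some assumption such as properness. Take two edgeless graphs on $n$ nodes, with requirement one along two perfect matchings whose union is a Hamiltonian cycle. Then $\tau=n$ and $k=1$, but $n-1$ edges are needed.

## 2 Results

We use three results of Bernáth and Király.

**Theorem 2.1** ([2, Theorem 2.5, Lemma 2.9, Theorem 2.2]).

(a) *Let $k\ge1$, and let $q_1,q_2:2^S\to\mathbb Z\cup\{-\infty\}$ be skew-supermodular, with $q_i(A)\le\min\{k,|A|\}$ for all $A$. Then $S$ can be partitioned into $k$ classes so that every $A$ meets at least $\max\{q_1(A),q_2(A)\}$ of them.*

(b) *If a hypergraph with exactly $k$ hyperedges weakly covers a symmetric skew-supermodular function of maximum $k$, then it covers that function.*

(c) *A weak cover of a symmetric skew-supermodular function of nonnegative maximum can be turned into a cover by repeatedly replacing two disjoint hyperedges by their union.*

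We first treat the version in which the degrees are given. A *system* consists of $(G,r)$ and a finite set $S$ of *stubs*, each placed at a node. The stubs represent the edges to an extra node $s$. A set $X$ *contains* the stubs at its nodes, and $m(X)$ is their number. We require that $m\ge p$, and that

$$g(X)\ge1\ \text{ or }\ p(X)\ge2\qquad\text{whenever }0<m(X)<|S|.\tag{3}$$

Put $d=d_G+m$. The *slack* of $X$ is $h(X)=m(X)-p(X)=d(X)-R(X)$. A set is *tight* if its slack is zero, and *dangerous* if its slack is at most one. Inequalities (1) and (2) imply, respectively,

$$h(X\cap Y)+h(X\cup Y)\le h(X)+h(Y),\tag{$\cap\cup$}$$
$$h(X-Y)+h(Y-X)+2m(X\cap Y)+\beta(X,Y)\le h(X)+h(Y).\tag{$-$}$$

Here $\beta(X,Y)$ counts the hyperedges that meet both $X\cap Y$ and $V-(X\cup Y)$, and miss at least one of $X-Y$ and $Y-X$.

To *split off* a pair or triple $A\subseteq S$ is to delete its stubs and add the hyperedge formed by their nodes. We call $A$ *admissible* if $m\ge p$ still holds afterwards.

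Write $|A\cap X|$ for the number of stubs of $A$ in $X$. A set of stubs $A$ is *light* if $h(X)\ge|A\cap X|-1$ for all $X$. A pair or triple $A$ is admissible exactly when it is light and every set containing it has slack at least $|A|$. In particular:

- A pair is inadmissible exactly when a dangerous set contains it. We then say that its stubs are *in conflict*.
- A triple is inadmissible exactly when a tight set contains two of its stubs, or a set of slack at most two contains all three.

When we speak of two systems with the same stubs, the node sets and the positions of the stubs may differ.

### 2.1 Cores and colour classes

In a system of deficiency $k$, a *maximizer* is a set $X$ with $p(X)=k$, and a *core* is an inclusionwise minimal maximizer. A pair or triple is *lowering* if its hyperedge enters every maximizer. The idea of splitting between two cores comes from the theory for a single function; see [3] and [10].

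**Lemma 2.2.** *Suppose that $k\ge2$.*

(i) *A maximizer contains every core that it meets. There are at least two cores, they are disjoint, and each contains at least $k$ stubs.*

(ii) *A tight set that meets a core contains no stub outside that core.*

(iii) *A light pair or triple with stubs in two different cores is admissible. If there are only two cores, it is also lowering. Stubs in different cores are never in conflict.*

*Proof.* Let $X$ meet a core $T$. Since $p(T-X)\le k-1$, skew-supermodularity gives

$$p(X-T)\ge p(X)+1\quad\text{or}\quad p(X\cap T)\ge p(X)+k-p(X\cup T).\tag{4}$$

If $X$ is a maximizer or is tight, the first alternative is impossible, so $p(X\cap T)\ge p(X)$. For a maximizer this gives $T\subseteq X$. For a tight set it gives $m(X\cap T)=m(X)$. The complement of a maximizer is a maximizer, so (i) and (ii) follow.

Let $A$ be a light pair or triple with stubs in distinct cores $T,T'$. Put $m'(Y)=m(Y)-|A\cap Y|$, so that $m'\ge p-1$. If $A$ is inadmissible, some $X$ containing $A$ has $m'(X)=p(X)-1$.

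The first alternative of (4) would give $m'(X-T)>m'(X)$. So the second holds, and it forces $p(X\cup T)=k$ and $m'(X-T)=0$. By (i), $T'\subseteq X-T$. Hence $0=m'(T')\ge k-1$, a contradiction.

If there are only two cores, every maximizer contains one and avoids the other, so $A$ is lowering. Finally, a pair with stubs in different cores is light by (ii). □

**Lemma 2.3.** *Consider two systems with the same stubs and with $k=\max\{k_1,k_2\}\ge1$. The stubs can be partitioned into $k$ classes so that, in system $i$, every set $X$ contains stubs from at least $p_i(X)$ classes. Every subset of a class is light in both systems.*

*Proof.* Let $q_i(A)$ be the maximum of $p_i(X)$ over the sets $X$ whose set of stubs is exactly $A$, or $-\infty$ if there is no such set. These functions satisfy the hypotheses of Theorem 2.1(a), which gives the partition. A set $X$ contains at least $p_i(X)-1$ stubs outside any given class, which proves lightness. □

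### 2.2 Conflicts in one system

As in Frank's proof of Mader's theorem [5], we contract tight sets and choose a node of smallest degree. That proof also raises the requirements to the actual connectivities. We can raise them only while the deficiency stays unchanged.

A system is *reduced* if it has the following two properties.

- Every nonempty tight set is a single node.
- Any two nodes $u,v$ are separated by a set $M$ with $R(M)=r(u,v)$ that is tight or is a maximizer.

**Lemma 2.4.** *For every system with $S\neq\emptyset$ there is a reduced system with the same stubs and the same deficiency, such that a pair or triple that is admissible (respectively, lowering) in the reduced system is so in the original one.*

*Proof.* If the second property fails for $u,v$, increase $r(u,v)$ by one. This preserves $m\ge p$, condition (3) and the deficiency. It creates no new admissible or lowering set.

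If a tight set $T$ has at least two nodes, contract it. Give the new node the requirement $\max_{u\in T}r(u,v)$ towards each other node $v$. This restricts $p$ and $h$ to the sets that contain or avoid $T$, and it preserves (3). For any set $X$, the inequalities $(\cap\cup)$ and $(-)$ show that at least one of the following holds:

- $h(X\cup T)\le h(X)$ and $p(X\cup T)\ge p(X)$;
- $h(X-T)\le h(X)-2m(X\cap T)$ and $p(X-T)\ge p(X)+m(X\cap T)$.

So if $X$ is a maximizer, then $X\cup T$ or $X-T$ is a maximizer containing all the stubs of $X$. Thus the deficiency is unchanged. A pair or triple fails to be lowering exactly when some maximizer contains it, so no new lowering set arises.

Similarly, if $X$ witnesses that $A$ is inadmissible, then so does $X\cup T$ or $X-T$. This is immediate unless the second case holds with $m(X\cap T)>0$. In that case $h(X)=2$ and $m(X\cap T)=1$, so $A$ is a triple and $X-T$ is a tight set containing at least two of its stubs.

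The two operations can be applied only finitely many times. □

For distinct nodes $a,b$, an *$(a,b)$-strand* is a set $Z\subseteq V-\{a,b\}$ such that every hyperedge meeting both $Z$ and $V-(Z\cup\{a,b\})$ contains $a$ and $b$.

**Lemma 2.5.** *Let $Z$ be an $(a,b)$-strand. Let $Q\subseteq V-\{a,b\}$ be such that both $Q\cap Z$ and $Q-Z$ contain stubs. Then $h(Q)\ge2$. If moreover $m(Z)=1$ and $p(Q)\ge1$, then $p(Q-Z)\ge p(Q)+1$.*

*Proof.* Put $Q_1=Q\cap Z$ and $Q_2=Q-Z$. Choose $\{i,j\}=\{1,2\}$ so that $R(Q)\le R(Q_i)$. A hyperedge meeting both parts contains $a$ and $b$, so it enters $Q$ and is not an edge. Therefore $d_G(Q)\ge d_G(Q_i)+g(Q_j)$, and

$$p(Q)\le p(Q_i)-g(Q_j).$$

By (3), $m(Q_j)+g(Q_j)\ge2$. Hence $h(Q)\ge h(Q_i)+2$.

Under the additional assumptions $p(Q_1)\le1$, so $g(Q_1)\ge1$ by (3). This settles the case $i=2$. If $i=1$, then $p(Q)=1$ and $g(Q_2)=0$, so (3) gives $p(Q_2)\ge2$. □

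The next lemma adapts the configuration of two dangerous sets used in [5] and [11].

**Lemma 2.6.** *Consider a reduced system with $|S|\ge4$, and let $U\subseteq S$. Choose $t\in U$ whose node has the smallest value of $d$, and suppose that $t$ is in conflict with some stub of $U$. Then one of the following holds.*

(A) *A dangerous set contains $t$ and all stubs of $U$ in conflict with $t$.*

(B) *There are distinct tight nodes $a,b$, each carrying a stub of $U$ and neither carrying $t$, such that:*

- (B1) *the stubs in conflict with $t$ are exactly those at $a$ and $b$;*
- (B2) *no dangerous set contains both $a$ and $b$;*
- (B3) *if $|S|\ge5$, every set of slack at most two that contains $a$, $b$ and at least three stubs extends to a set of slack at most two containing $t$.*

*Proof.* Write $\bar u$ for the node of a stub $u$. We first prove that if a dangerous set $X$ contains $t$ and a stub $u\in U$ with $\bar u\ne\bar t$, then

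$$R(X-\bar t)\ge R(X).\tag{5}$$

Otherwise there is $v\notin X$ with $R(X)=r(\bar t,v)>r(\bar u,v)$. By the choice of $t$,

$$r(\bar u,v)<r(\bar t,v)\le\min\{d(\bar u),d(v)\}.\tag{6}$$

Let $M$ separate $\bar u$ and $v$ as in the definition of a reduced system. If $M$ is tight, then it is $\{\bar u\}$ or $\{v\}$ and $d(M)=r(\bar u,v)$, contradicting (6).

So $M$ is a maximizer, and by symmetry we may assume $\bar u\in M$. Since $R(M)<r(\bar t,v)$, we have $\bar t\notin M$. The set $X\cup M$ separates $\bar t$ from $v$, so $d_G(X\cup M)\ge R(X)-k$. Submodularity gives

$$d_G(X\cap M)\le (R(X)-p(X))+(R(M)-k)-(R(X)-k)=R(M)-p(X).$$

Also $m(X\cap M)\le m(X)-1\le p(X)$. Thus $d(X\cap M)\le r(\bar u,v)$. Since $X\cap M$ separates $\bar u$ from $v$, it is tight, so it equals $\{\bar u\}$. This again contradicts (6), and (5) is proved.

Now suppose that (A) fails. Among the maximal dangerous sets containing $t$, choose $X$ with as many stubs of $U$ as possible. Some $w\in U$ outside $X$ is in conflict with $t$. Let $Y$ be a maximal dangerous set containing $t$ and $w$. By the choice of $X$, the set $X-Y$ also contains a stub of $U$.

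We claim that $X,Y$ satisfy (2). If they satisfy (1), then $(\cap\cup)$ and $h(X\cup Y)\ge2$ show that $X\cap Y$ is tight. It therefore equals $\{\bar t\}$, and (2) follows by applying (5) to $X$ and to $Y$.

Hence $(-)$ holds. It forces $X-Y$ and $Y-X$ to be tight, $m(X\cap Y)=1$ and $\beta(X,Y)=0$. Thus $X-Y=\{a\}$ and $Y-X=\{b\}$, and $Z=X\cap Y$ is an $(a,b)$-strand whose only stub is $t$.

A dangerous set $Q$ containing $t$ and $a$ lies inside $X$. Indeed, $Q\cap X$ contains two stubs at different nodes. So $(-)$ fails for $Q,X$, and $h(Q\cap X)\ge1$. By $(\cap\cup)$, the set $Q\cup X$ is dangerous, and hence equals $X$. Likewise, a dangerous set containing $t$ and $b$ lies inside $Y$. By Lemma 2.5, a dangerous set containing $t$ and another stub must contain $a$ or $b$. This proves (B1).

Finally, let $Q$ contain $a,b$ but not $t$, and suppose that $p(Q)\ge1$ and $|S|\ge h(Q)+3$. From $m(V-Q)\ge p(Q)=m(Q)-h(Q)$ we get $m(V-Q)\ge2$. Applying Lemma 2.5 to $V-Q$ and using symmetry gives $p(Q\cup Z)\ge p(Q)+1$. Hence $h(Q\cup Z)\le h(Q)$, which proves (B3).

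The same inequality extends any dangerous set containing $a,b$ to one that also contains $t$. Such a set would lie inside $X$, although $b\notin X$. This proves (B2). □

**Corollary 2.7.** *In a reduced system with $|S|\ge4$, any set of two or more pairwise conflicting stubs lies in a dangerous set. In particular, it has at most $k+1$ elements.*

*Proof.* Apply Lemma 2.6 to this set. Alternative (B) is excluded by (B2). □

### 2.3 Splitting off in two systems

**Theorem 2.8.** *For two systems with the same stubs and deficiencies $k_1\ge k_2$, at least one of the following holds.*

(i) *Some pair is admissible in both systems.*

(ii) *Some triple is admissible in both systems and lowering in each system of deficiency $k_1$.*

(iii) *$k_1\le1$ and $|S|\le4k_1+1$.*

(iv) *$k_2<k_1\le2k_2$ and $|S|\le k_1+2k_2+1$.*

*Proof.* We may assume that $S\neq\emptyset$ and, by Lemma 2.4, that both systems are reduced. Suppose that (i) and (ii) fail. Then any two stubs are in conflict in at least one system.

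If $k_1=0$, there are no conflicts, so $|S|\le1$. Suppose that $k_1=1$. Among any six stubs, Ramsey's theorem gives three that are pairwise in conflict in the same system. This contradicts Corollary 2.7, so $|S|\le5$. We may therefore assume $k_1\ge2$, which implies $|S|\ge4$.

Fix the classes of Lemma 2.3. By lightness and Corollary 2.7,

$$\text{no three stubs of one class are pairwise in conflict in the same system.}\tag{7}$$

In a system of deficiency $k_1$, every class has a stub in every core. Such a system has exactly two cores. Otherwise, take three stubs of one class in three different cores. By Lemma 2.2 they must be pairwise in conflict in the other system, contrary to (7).

Let $T,T'$ be the sets of stubs in the two cores of system 1. Every stub of $T$ is in conflict with every stub of $T'$ in system 2. Apply Lemma 2.6 to system 2 with $U=T\cup T'$. We may assume that $t\in T$.

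**Case 1: $k_1=k_2$.** Suppose that some stub lies in a core of each system. Its class then contains a pair or triple meeting all four cores, and Lemma 2.2 gives (i) or (ii). So no stub of $U$ lies in a core of system 2.

In alternative (A), the dangerous set contains $T'+t$, which has at least $k_2+1$ elements. It is therefore a maximizer of system 2 and contains no other stub. But it contains a core of system 2, a contradiction.

In alternative (B), choose stubs $y,y'$ from the class of $t$, one in each core of system 2. The nodes $a,b$ carry stubs of $U$, so they lie in neither core. By (B1) and Lemma 2.2, no two of $t,y,y'$ are in conflict in system 2. Hence they are pairwise in conflict in system 1, contradicting (7).

**Case 2: $k_1>k_2$.** In this case nodes, slacks and conflicts refer to system 2 unless stated otherwise.

Alternative (A) is impossible because $|T'|+1>k_2+1$. So (B) holds, and all stubs of $T'$ are at $a$ or $b$. Each of these tight nodes carries at most $k_2$ stubs. Hence $k_1\le2k_2$, and there are stubs $u\in T'$ at $a$ and $w\in T'$ at $b$.

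Let $L$ be the set of stubs not at $a$ or $b$. Since $|T'|\ge k_2+1$,

$$\text{a set containing }a,\ b\text{ and }j\text{ stubs of }L\text{ has slack at least }j+1.\tag{8}$$

It suffices to prove that no two stubs of $L$ are in conflict. They are then pairwise in conflict in system 1, so $|L|\le k_1+1$ by Corollary 2.7, and (iv) follows.

Suppose that $z,z'\in L$ are in conflict. By (B1), neither is $t$, so $|S|\ge5$. Put $J=\{z\}$ if $z\in T$, and $J=\{z,t\}$ otherwise. Let $j=|J|$. We claim that there are sets $Q\ni a$ and $Q'\ni b$, both containing $J$ and both of slack at most $j$.

If $z\in T$, this holds because $z$ is in conflict with $u$ and with $w$. Otherwise $z\notin T\cup T'$. By Lemma 2.2, the triples $\{t,u,z\}$ and $\{t,w,z\}$ are then light, admissible and lowering in system 1. Since (ii) fails, they are inadmissible in system 2. No tight set contains two stubs of either triple, because tight sets are single nodes and $t,z$ are not in conflict. So each triple lies in a set of slack at most two, as claimed.

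We have $h(Q\cap Q')\ge2j-2$, again because $t,z$ are not in conflict. If $Q,Q'$ satisfied $(\cap\cup)$, then $h(Q\cup Q')\le2$. By (B3), a set of slack at most two would contain $a,b,z,t$, contrary to (8).

So $Q,Q'$ satisfy $(-)$. It follows that the stubs in $Q\cap Q'$ are exactly those of $J$, that $Q-Q'=\{a\}$ and $Q'-Q=\{b\}$, and that $Q\cap Q'$ is an $(a,b)$-strand.

Let $D$ be a dangerous set containing $z,z'$. By Lemma 2.5 it contains $a$ or $b$, and by symmetry we may assume $a\in D$. By (B1) and (B2), it contains neither $t$ nor $b$.

The set $D\cup Q'$ contains $a,b,z'$ and $J$, so its slack is at least $j+2$ by (8). Thus $(\cap\cup)$ fails for $D,Q'$, and $(-)$ gives

$$h(D-Q')+h(Q'-D)\le j-1.$$

The set $D-Q'$ contains $a$ and the node of $z'$, so it is not tight. Hence $j=2$ and $Q'-D$ is tight. But $Q'-D$ contains both $b$ and the node of $t$, a contradiction. □

To apply Theorem 2.8 repeatedly we must preserve (3). Splitting off an admissible pair does so. For an admissible triple, we represent its hyperedge by a new node with zero requirements, joined by an edge to the node of each of the three stubs.

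Given $X\subseteq V$, place the new node on the side where fewer of these three edges enter the set. The number entering is then one if the hyperedge enters $X$, and zero otherwise. So this representation has the same effect as the hyperedge on the inequality $m\ge p$, on the deficiency, on conflicts, and on covering by hypergraphs on $V$. It preserves (3), because $p$ is unchanged on sets that no new edge enters.

**Theorem 2.9.** *Consider two systems with the same stubs, and let $k=\max\{k_1,k_2\}$.*

(a) *If $|S|\ge3k+3$, some pair is admissible in both.*

(b) *Suppose that the systems have the same node set and the same stub positions. Then some hypergraph $H$, using only nodes that carry stubs, covers $p_1$ and $p_2$ and satisfies*

$$\sum_{e\in H}|e|\le|S|+\frac k2,\qquad\sum_{e\in H}(|e|-1)\le\frac{|S|+k}2+1.$$

*Proof.* Assume $k_1\ge k_2$. We prove both parts by induction on $|S|$, using the alternatives of Theorem 2.8.

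(a) Suppose that no pair is admissible in both systems. Each of (iii) and (iv) gives $|S|\le3k+2$. In case (ii), split off the triple. The remaining conflicts persist, since splitting off increases no slack, and $k$ decreases. By induction, $|S|-3\le3(k-1)+2$.

(b) In cases (i) and (ii), split off the pair or triple, apply induction, and add its hyperedge. A pair reduces $(|S|+k)/2$ by at least one, and a triple from (ii) reduces it by at least two. Both bounds follow.

In case (iii), take $H$ empty if $k=0$. If $k=1$, take the single hyperedge formed by all nodes carrying stubs. It enters every set $X$ with $p_i(X)=1$, because $X$ and $V-X$ both contain stubs. The bounds hold since $|S|\le5$.

In case (iv), the classes of Lemma 2.3 give $k_1$ hyperedges of total size at most $|S|$ that weakly cover both functions. They cover $p_1$ by Theorem 2.1(b). By Theorem 2.1(c), they can be divided into groups whose unions cover $p_2$. There must be at least $k_2$ groups.

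In each group, choose a node of one hyperedge and add it to the other hyperedges of the group. Any set entered by the union of a group is now entered by one of its members. The resulting $k_1$ hyperedges therefore cover both functions. Their total size is at most $|S|+k_1-k_2\le|S|+k_1/2$, and

$$\sum_{e\in H}(|e|-1)\le|S|-k_2\le\frac{|S|+k_1+1}{2}.\qquad\square$$

## 3 Applications

### 3.1 Splitting off in two graphs

**Theorem 3.1.** *Let $G_1,G_2$ be graphs on $V+s$ with the same edges at $s$, none of which is a cut edge in either graph. Let $k\ge0$ satisfy $\lambda_{G_i-s}(u,v)\ge\lambda_{G_i}(u,v)-k$ for all distinct $u,v\in V$ and $i=1,2$. If $s$ has degree at least $3k+3$, then some pair of edges at $s$ can be split off so that all local edge-connectivities within $V$ are preserved in both graphs.*

*Proof.* Use the graphs $G_i-s$ with requirements $\lambda_{G_i}$, and let the edges at $s$ be the stubs. Any two neighbours of $s$ are 2-edge-connected in $G_i$, so (3) holds. Apply Theorem 2.9(a). □

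### 3.2 Simultaneous augmentation

**Theorem 3.2.** *Let $(G_1,r_1)$ and $(G_2,r_2)$ be proper and have the same node set. In time polynomial in the input size and $\tau$, one can augment both by*

(a) *a hypergraph of total size at most $\tau+k/2\le5\tau/4$;*

(b) *a graph with at most $(\tau+k)/2+1\le3\tau/4+1$ edges;*

(c) *a graph with at most $\lceil2\tau/3\rceil$ edges, provided that $k_1=k_2$.*

*Proof.* We may assume $k\ge1$. Take a vector $m$ attaining $\tau$, and place $m(v)$ stubs at each node $v$. Properness implies (3), so Theorem 2.9(b) gives (a). Replacing each hyperedge by a tree on its nodes gives (b).

If $k_1=k_2$, Lemma 2.3 and Theorem 2.1(b) give a common cover with $k$ hyperedges and total size at most $\tau$. Replacing these by trees uses at most $\tau-k$ edges. The smaller of this graph and the one from (b) has at most

$$\frac13(\tau-k)+\frac23\Big(\frac{\tau+k}2+1\Big)=\frac{2\tau+2}3$$

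edges. Since $\lfloor(2\tau+2)/3\rfloor=\lceil2\tau/3\rceil$, this proves (c).

The vector $m$ is found by contrapolymatroid intersection, as in [2]. Admissibility and deficiency are computed by maximum flows, so all pairs and triples can be tested at each step. The colouring and merging are carried out by the algorithms of [2]. □

**Theorem 3.3.** *Suppose that the edges of each of $G_1,G_2$ form a connected spanning graph. Any hypergraph augmenting both $(G_i,r_i)$ can be turned, by partitioning its hyperedges, into one that augments both and has no hyperedge with more than five nodes. In particular, if $k_1=k_2$, total size $\tau$ is attained by such a hypergraph.*

*Proof.* Let $H$ augment both, and let $W$ be a hyperedge of $H$ with $|W|\ge6$. Place one stub at each node of $W$. Together with $(G_i+H-W,r_i)$, this gives two systems of deficiency at most one. By Theorem 2.9(a), some pair $A\subseteq W$ is admissible in both.

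After splitting it off, the hyperedge $W-A$ covers both remaining functions, as in case (iii) of the proof of Theorem 2.9(b). Replace $W$ by $A$ and $W-A$, and repeat. □

### 3.3 Sharpness of the bounds

All graphs in the following examples are connected.

**Example 3.4.** Let $G_1$ be a five-cycle, let $G_2$ be its complement, and let $r_1=r_2\equiv3$. Then $\tau=5$ and $k_1=k_2=1$. Every set $X$ of one or two nodes has $p_1(X)=1$ or $p_2(X)=1$.

A common augmenting hypergraph must therefore be connected. Four edges are needed, and total size five is attained only by the hyperedge $V$. With one stub at each node, no pair is admissible in both systems. So the additive term in $(\tau+k)/2+1$ is needed, the number five in Theorem 3.3 is best possible, and the threshold $3k+3$ is exact for $k=1$.

**Example 3.5.** Let $n\ge2$ and $V=\{c\}\cup U\cup W$, where $U=\{u_1,\dots,u_n\}$ and $W=\{w_1,\dots,w_n\}$. In $G_1$, join $u_1$ to the other nodes of $U$, and join each $w_j$ to $c$ and to $u_1$. The nonzero requirements are $r_1(c,u_1)=2n$ and $r_1(c,w_j)=3$. Define $(G_2,r_2)$ by interchanging $U$ and $W$.

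Then $k_1=k_2=n$. A solution has degree at least $n$ at $c$ and at least one at every other node. The triples $\{c,u_j,w_j\}$ form a solution, so $\tau=3n$.

Let $F$ be a common augmenting graph, and let $e(\cdot,\cdot)$ count its edges between two sets. Let $W'$ consist of the nodes of $W$ with degree at least two in $F$. For any $J\subseteq W$, at least $n$ edges of $F$ must enter each of $U\cup J$ and $J+c$. Take for $J$ the nodes of $W-W'$ whose neighbour in $F$ lies in $U$, and then those whose neighbour is $c$. This gives

$$e(c,U)+e(U,W')\ge n,\qquad e(c,U)+e(c,W')\ge n.$$

Consequently,

$$\sum_{w\in W}d_F(w)\ge n+\frac12\sum_{w\in W'}d_F(w)\ge2n-e(c,U).$$

Add the symmetric inequality for $U$ and the equation $d_F(c)=e(c,U)+e(c,W)$. We obtain $|F|\ge2n=2\tau/3$, so Theorem 3.2(c) is sharp.

In this example no pair of the $3k$ stubs is admissible in both systems. Indeed, $\{c,w_j\}$ and $U+w_j$ are dangerous in system 1, and the symmetric sets are dangerous in system 2. Thus for $k\ge2$ the threshold in Theorem 2.9(a) could be lowered by at most two.

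**Example 3.6.** Let $n\ge1$ and $V=\{a,b,c\}\cup T$, where $|T|=2n$.

- The graph $G_1$ consists of $n$ parallel edges $ab$, the edge $ac$, and the edges $ct$ for $t\in T$. Its only nonzero requirement is $r_1(a,c)=2n+1$.
- In $G_2$, each node of $T+c$ is joined to $a$ and to $b$. The nonzero requirements are $r_2(a,b)=3n+1$ and $r_2(a,t)=3$ for $t\in T$.

Here $k_1=2n$ and $k_2=n$. The second problem forces degrees of at least $n$ at $a$ and $b$, and at least one at each $t\in T$. Joining an extra node to $V$ with these multiplicities satisfies both requirements, so $\tau=4n$.

Let $H$ be a common augmenting hypergraph. Call $c$, and each node of $T$ with degree at least two in $H$, *heavy*. Let $y$ count the hyperedges containing both $a$ and $b$. Let $y_a$ count those containing $a$ and a heavy node but not $b$, and define $y_b$ symmetrically.

Consider $a$ together with the non-heavy nodes of $T$ whose hyperedge contains $a$ but not $b$. At most $y+y_a$ hyperedges of $H$ enter this set, so $y+y_a\ge n$. By symmetry,

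$$2y+y_a+y_b\ge2n.\tag{9}$$

The first problem requires $2n$ hyperedges entering $\{a,b\}$. So the degrees at $a$ and $b$ sum to at least $2n+y$. The other degrees sum to at least $2n+(y_a+y_b)/2$. By (9), the total size is at least $5n=5\tau/4$, and Theorem 3.2(a) is sharp.

Now suppose that $H$ is a graph. For $v\in T+c$, let $\delta_v$ count its edges in $H$ to $\{a,b\}$, and let $\gamma_v$ count its other edges in $H$. Put $J=\{t\in T:\delta_t\ge2,\ \gamma_t=0\}$. The set $\{a,b\}\cup J$ in the first problem, and inequality (9), give

$$2n\le|J|+\delta_c+\sum_{t\in T-J}\delta_t,\qquad 2n\le2y+\delta_c+\sum_{t\in T\text{ heavy}}\delta_t.$$

Add these to the equation $2n=\sum_{t\in T}1$. A node $t\in J$ contributes $2+\delta_t$ to the right-hand side. Any other heavy node of $T$ contributes $1+2\delta_t$, and a non-heavy node contributes $1+\delta_t$. In each case the contribution is at most $2\delta_t+\gamma_t$.

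Hence $6n\le2|H|$, so at least $3n=(\tau+k)/2=3\tau/4$ edges are needed. Both bounds in Theorem 3.2(b) are attained up to one edge.

### 3.4 Complexity

With equal deficiencies, the minimum total size of a common augmenting hypergraph can be computed in polynomial time [1, 2]. The corresponding problem for edges is hard.

**Theorem 3.7.** *It is NP-complete to decide whether a given number of edges can augment both $(G_1,r_1)$ and $(G_2,r_2)$, even if $G_1,G_2$ are connected graphs and $k_1=k_2$.*

*Proof.* Membership in NP follows by maximum flow computations. We reduce from three-dimensional matching [6]. Let $E_1,E_2,E_3$ be disjoint sets of size $n\ge2$, and let $N\ge n+2$ triples be given. We may assume that each element $e$ lies in $n_e\ge1$ triples.

The nodes are the elements, the triples, two nodes $a,o$, a set $B=\{b_1,\dots,b_{N-n}\}$, and a set $C=\{c_j,c_j':1\le j\le\ell\}$. The number $\ell$ is chosen below.

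The graph $G_1$ has the following edges.

- Each $e\in E_1\cup E_2$ is joined to the triples containing it, and by $n_e-1$ parallel edges to $a$.
- Each triple, and each node of $B-b_1$, is joined to $b_1$.
- Each node of $C$ is joined to $a$ and to $b_1$.
- The nodes of $E_3+o$ are leaves attached to a fixed triple.

The nonzero requirements are $r_1(a,b_1)=2N-n+2\ell$ and $r_1(a,c)=3$ for $c\in C$.

The graph $G_2$ has the following edges.

- Each $e\in E_3$ is joined to $o$ and to the triples containing it.
- Each node of $B$ is joined to $o$ and to $a$.
- Each $c_j$ is joined to $o$, and each $c'_j$ to $a$.
- The nodes of $E_1\cup E_2$ are leaves attached to a fixed node of $E_3$.

The nonzero requirements are $r_2(a,o)=N+\ell$, $r_2(a,b)=3$ for $b\in B$, and $r_2(a,v)=2$ for each triple $v$.

Both graphs are connected. The deficiency $k_1$ is at least $n$ and does not depend on $\ell$, while $k_2=n+\ell$. Choose $\ell=k_1-n$. We claim that $N+\ell$ edges suffice exactly when there is a perfect matching.

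Suppose that there is one. Join its triples to $a$, join the other triples bijectively to $B$, and add the edges $c_jc_j'$. In the first augmented graph, route one $a$–$b_1$ path through each node of $C$, one through each chosen triple, and two through each other triple. In the second, route one $o$–$a$ path through each node of $B$, each chosen triple, and each edge $c_jc_j'$.

For the remaining requirements, the first graph has the paths $c_ja$, $c_jc_j'a$ and $c_jb_1va$, where $v$ is a chosen triple, and similar paths from $c_j'$. In the second graph, every triple $v$, with element $e\in E_3$, has two edge-disjoint paths to $a$:

- If $v$ is chosen, take $va$ and $veob_1a$.
- Otherwise take $vb_ja$ and $vev^*a$, where $b_j$ is the new neighbour of $v$ and $v^*$ is the chosen triple containing $e$.

From $b_j$, take $b_ja$, $b_jvev^*a$, and $b_job_ia$ for some $i\ne j$.

Conversely, let $F$ be a solution with at most $N+\ell$ edges. The requirements force degree at least $n$ at $a$, and degree at least one at each triple and at each node of $B\cup C$. These numbers sum to $2(N+\ell)$. So they are the exact degrees of $F$, and all other degrees are zero.

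Take integral flows of value $r_1(a,b_1)$ from $a$ to $b_1$ in $G_1+F$, and of value $r_2(a,o)$ from $o$ to $a$ in $G_2+F$. By counting edges, the first flow saturates the cuts of $\{a\}$ and of $B$, and no edge of $F$ lies inside $B$. The second saturates the cuts of $\{o\}$ and of $\{a\}$.

In the first flow, the new edge at a node of $C$ carries nothing, so it does not end in $B+a$. In the second, the new edge at a node of $B$ carries nothing, so it does not end at $a$. Thus $n$ triples, which we call chosen, are joined by $F$ to $a$, and the others are joined to $B$.

In the second flow, each chosen triple receives one unit from its element of $E_3$, and the other triples carry nothing. Each element of $E_3$ receives one unit from $o$, so it lies in exactly one chosen triple.

In the first flow, each $e\in E_1\cup E_2$ passes on $n_e-1$ units along $n_e$ edges of capacity one. So exactly one of these edges is unused, and the others carry flow away from $e$. An unchosen triple sends two units into $B$, so it uses both of its element edges. A chosen triple receives one unit from $a$ and sends one into $B$, so it uses neither. Hence $e$ lies in exactly one chosen triple, and the chosen triples form a perfect matching. □
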